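# SHORT STEPS IN KARMARKAR'S ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmarkar's algorithm is studied for a linear program in canonical form with $n$ variables and minimum cost zero. For step parameters $\alpha$ up to about $2/\sqrt n$, the rate of convergence is shown to exceed the published guarantees by a factor of order $\sqrt n$. In this range, for large $n$ and high accuracy, the estimate is within a factor 2 of the worst case. With $\alpha\approx2/\sqrt n$, $k$ iterations multiply the cost by at most $ne^{-2k/n}$, and each step can be computed accurately enough with a bounded average number of rank-one updates. In exact arithmetic, the work needed to reduce the cost by the factor $2^{-q}$ falls from $O(n^{3.5}q)$ to $O(n^3(q+\log n))$ operations, or to $O(n^{2.55}q)$ with fast matrix multiplication.

**Key words.** linear programming, Karmarkar's algorithm, step length, rank-one updates

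**AMS subject classifications.** 90C05, 90C51, 90C22

## 1. Introduction

We will show that Karmarkar's algorithm [8] keeps its full rate of convergence when its steps are shortened by a factor of order $\sqrt n$, and that the short steps are much cheaper to compute.

Franklin [5] proved that each iteration lowers Karmarkar's logarithmic metric by at least $2\alpha+\ln(1-\alpha)$, and so he recommended $\alpha=0.5$, which gives $0.30685$. McDiarmid [11] found the best guarantee for one step: for large $n$ it is about $\ln(1+\alpha)$. With a line search it is about $0.72$, and Anstreicher [1] and McDiarmid showed that no analysis of a single step of that metric can do better. For slow convergence over many steps, see Anstreicher [2] and Powell [14].

According to these results, a small $\alpha$ requires a number of iterations of order $nq/\alpha$ to gain $q$ bits. We will replace this by $(n+\sqrt n/\alpha)(q+\log n)$. Thus $\alpha$ may be of order $1/\sqrt n$ at no loss.

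In § 2 we state an inequality on which the analysis rests. Its proof is in the Appendix.

In § 3 we describe the algorithm and derive two identities.

In § 4 we prove the theorem on convergence. For $\alpha\approx2/\sqrt n$ the constant that takes the place of $0.30685$ or $0.72$ is 2.

In § 5 we show that for short steps the theorem is sharp within a factor 2, and that its extension to semidefinite programs is asymptotically exact.

In § 6 we compute a short step in $O(n^2)$ operations on the average. Karmarkar's modified algorithm allows $O(n^{2.5})$.

In § 7 we estimate the complexity. For integer data of bounded bit length, Franklin's bound $O(n^{4.5}\log n)$ for an exact solution becomes $O(n^4\log n)$, or $O(n^{3.55})$ with fast matrix multiplication.

These are results about Karmarkar's algorithm, and they do not improve the best bounds for linear programming by other methods. Renegar [15] needs only $O(\sqrt n\,L)$ iterations for input length $L$, as does the centered projective method of Todd and Ye [16]. Gonzaga [6] obtained $O(n^3L)$ operations by following the central path, and Jiang, Kyng and Zöcklein [7] have reached the exponent of matrix multiplication. Very short steps were used by Monteiro, Adler and Resende [12] to obtain $O(nL^2)$ iterations for primal-dual affine scaling. Our analysis needs no dual iterates and no neighborhood of a path.

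## 2. An inequality

We write $|u|$ for the Euclidean length of $u$, and $e$ for the vector of ones.

**THEOREM 1.** *Let $0<\beta<1$ and $0<\sigma\le1$. Let $|u|\le\beta$, and let $\pi_1,\dots,\pi_n$ be nonnegative weights with unit sum. If $t=\sum\pi_ju_j$ is positive, then*

$$\frac{\beta^2}{t}+\frac{\sigma^2(4-2\beta^2)}{\beta^2}\Big(1-\sum_{j=1}^n\frac{\pi_j}{1+u_j}\Big)\ \ge\ 2\sigma^2+4\sigma(1-\sigma)(1-\beta). \tag{2.1}$$

The proof is given in the Appendix.

We shall also use Franklin's inequality [5, § 2, formula (9)]. If $n\ge3$, $0<\alpha<1$, $e^Tu=0$ and $|u|^2=\alpha^2n/(n-1)$, then

$$-\sum_{j=1}^n\ln(1+u_j)\ \le\ \ell_n(\alpha):=-\ln(1-\alpha)-(n-1)\ln\Big(1+\frac{\alpha}{n-1}\Big). \tag{2.2}$$

Here $\ell_n(\alpha)=O(\alpha^2)$ as $\alpha\to0$, uniformly in $n$.

## 3. Karmarkar's algorithm

The problem is

$$Ax=0,\qquad e^Tx=1,\qquad x\ge0,\qquad c^Tx=\min. \tag{3.1}$$

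The matrix $A$ is $m\times n$ with rank $m\ge1$, and $n\ge3$. We assume that $x^0=e/n$ is feasible, that $c^Tx^0>0$, and that the minimum is zero. Let $x^*$ be any optimal solution.

The cost is nonnegative on the cone $Ax=0$, $x\ge0$. It is positive at each positive point $x$ of this cone, because $x-\epsilon x^0$ lies in the cone for small $\epsilon>0$.

For such a point, set $D=\operatorname{diag}(x)$ and $\mu=c^Tx/n$. Let $Q$ be the orthogonal projection on the subspace $\{v:ADv=0,\ e^Tv=0\}$, and let $p=QDc$. Since $ADe=0$, we have, for some $y$,

$$Dc=p+\mu e+DA^Ty. \tag{3.2}$$

An iteration with parameter $\alpha$ is

$$u=-\beta\,\frac{p}{|p|},\qquad x^+=\frac{D(e+u)}{e^TD(e+u)},\qquad\text{where }\ \beta=\alpha\Big(\frac n{n-1}\Big)^{1/2}. \tag{3.3}$$

This is the iteration in [5, § 4], whose point $z$ is $(e+u)/n$. We assume $0<\beta<1$.

Define

$$h(x)=\sum_{j=1}^n\frac{x_j^*}{x_j},\qquad \pi_j=\frac{x_j^*}{x_j\,h(x)}.$$

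If $ADv=0$ and $c^TDv=0$, then (3.2) gives $p^Tv=-\mu e^Tv$. The vector $v=\pi$ satisfies both conditions. Since $e^T\pi=1$ and $|\pi|\le1$, we get

$$|p|\ge\mu>0. \tag{3.4}$$

So the step is well defined. Put $t=\beta\mu/|p|>0$. Our first identity is

$$u^Tv=t\,e^Tv\quad\text{whenever } ADv=0,\ c^TDv=0;\qquad\text{in particular, }\ \sum\pi_ju_j=t. \tag{3.5}$$

Also, (3.2) gives $c^TDu=p^Tu=-\beta|p|$. This yields the second identity:

$$\frac{c^TD(e+u)}{c^Tx}=1-\frac{\beta^2}{nt}. \tag{3.6}$$

If $t$ is small, the cost falls quickly. If $t$ is large, we shall see that $h$ falls instead.

## 4. Convergence of the iterations

For $0\le\theta\le1$ we use the metric

$$g_\theta(x)=\ln c^Tx+\theta\ln h(x)-\frac{1-\theta}{n}\sum_{j=1}^n\ln x_j. \tag{4.1}$$

It is unchanged when $x$ is multiplied by a positive number. Karmarkar's metric is $ng_0$. The term $h(x)$ is suggested by the work of Bayer and Lagarias [3], [4], who straightened the continuous trajectories by using the gradient of the logarithmic barrier as a coordinate. Apart from sign, $h(x)$ is the component of that gradient along $x^*$. It occurs only in the analysis.

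**THEOREM 2.** *For the problem (3.1), let $0<\beta<1$ and define*

$$\sigma=\min\Big\{1,\ \beta\Big(\frac{n}{4-2\beta^2}\Big)^{1/2}\Big\},\qquad \theta=\frac{\sigma^2(4-2\beta^2)}{n\beta^2},$$

$$\kappa_n(\alpha)=2\sigma^2+4\sigma(1-\sigma)(1-\beta)-(1-\theta)\,\ell_n(\alpha). \tag{4.2}$$

*Then $0<\theta\le1$, and a step from any positive feasible point satisfies*

$$g_\theta(x^+)\le g_\theta(x)-\kappa_n(\alpha)/n. \tag{4.3}$$

*The iterates that start at $x^0$ satisfy*

$$c^Tx^k\le n^\theta\exp\big(-k\,\kappa_n(\alpha)/n\big)\,c^Tx^0. \tag{4.4}$$

*Comparison with the one-step bounds.* The formulas change at

$$\beta_n=\frac2{\sqrt{n+2}},\qquad\text{that is, at}\qquad \alpha_n=2\Big(\frac{n-1}{n(n+2)}\Big)^{1/2}\approx\frac2{\sqrt n}.$$

For $\alpha\le\alpha_n$ we have $\theta=1$, and for $\alpha\ge\alpha_n$ we have $\sigma=1$. If $\alpha\le\alpha_n$ and $n\ge14$, then $\beta\le\frac12$, and therefore

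$$\kappa_n(\alpha)\ge2\sigma\ge\alpha\sqrt n. \tag{4.5}$$

In the table, $n\to\infty$. The middle column is the corresponding constant obtained from [5], [11].

| Step parameter | One-step bound | $\kappa_n(\alpha)$ |
|---|---|---|
| $\alpha\sqrt n\to0$ | $\sim\alpha$ | $\sim2\alpha\sqrt n$ |
| $\alpha\sqrt n\to\lambda\in(0,2]$ | $\sim\lambda/\sqrt n$ | $\to2\lambda-\lambda^2/2$ |
| $\alpha\ge\alpha_n$, $\alpha\to0$ | $\sim\alpha$ | $\to2$ |
| $\alpha=0.5$ | $\to0.405$ | $\to2.5-\ln2=1.806\ldots$ |

There is no conflict with the worst cases in [1], [11]. A step may do little for Karmarkar's metric, but then it must lower $g_1$.

*Proof of Theorem 2.* The definition of $\sigma$ gives $0<\theta\le1$. By homogeneity we may replace $x^+$ by $D(e+u)$. Then (3.6) and the definition of $\pi$ give

$$g_\theta(x^+)-g_\theta(x)=\ln\Big(1-\frac{\beta^2}{nt}\Big)+\theta\ln\sum_j\frac{\pi_j}{1+u_j}-\frac{1-\theta}n\sum_j\ln(1+u_j).$$

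Apply $\ln s\le s-1$ to the first two terms and (2.2) to the third:

$$n\,[g_\theta(x)-g_\theta(x^+)]\ \ge\ \frac{\beta^2}t+n\theta\Big(1-\sum_j\frac{\pi_j}{1+u_j}\Big)-(1-\theta)\ell_n(\alpha).$$

By (3.5) and the definition of $\theta$, the first two terms on the right form the left-hand side of (2.1). This proves (4.3).

A positive point of the simplex has $x_j\le1$, so $h(x)\ge1$. By the inequality of the means, it also has $-n^{-1}\sum\ln x_j\ge\ln n$. Hence

$$g_\theta(x)\ge\ln c^Tx+(1-\theta)\ln n,\qquad g_\theta(x^0)=\ln c^Tx^0+\ln n. \tag{4.6}$$

Adding (4.3) over $k$ steps, we obtain (4.4). ∎

**COROLLARY.** *If $\alpha=\alpha_n$, each step lowers $g_1$ by at least $2/n$, and*

$$c^Tx^k\le n\,e^{-2k/n}\,c^Tx^0. \tag{4.7}$$

*Thus $c^Tx^k\le2^{-q}c^Tx^0$ as soon as $k\ge0.3466\,n(q+\log_2n)$.*

*Proof.* Here $\sigma=\theta=1$, so $\kappa_n=2$. ∎

The iteration limit in [5] is $2.2589\,nq$, and the constant $0.72$ gives about $0.96\,nq$.

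## 5. Sharpness of the estimate

*A linear program.* Let $n\ge4$ be even, and let $Ax=0$ be the single equation $x_1=x_2$. Put $c_j=1$ for $j\le n/2$ and $c_j=0$ otherwise. At every step, $u_j=-\beta/\sqrt n$ in the first half and $u_j=\beta/\sqrt n$ in the second. Therefore

$$\frac{c^Tx^k}{c^Tx^0}=\frac{2r^k}{1+r^k}\ge r^k,\qquad r=\frac{\sqrt n-\beta}{\sqrt n+\beta}.$$

As $n\to\infty$, we have $\ln(1/r)\sim2\alpha/\sqrt n$.

Suppose $\alpha\le\alpha_n$ and $q/\log n\to\infty$. By this example and (4.5), the worst-case number of iterations needed to gain $q$ bits lies between $\frac12-o(1)$ and $1+o(1)$ times

$$\frac{\sqrt n\,q\ln2}{\alpha}.$$

If also $\alpha\sqrt n\to0$, the first row of the table shows that the factor is $\frac12+o(1)$.

*Semidefinite programs.* The algorithm has a standard matrix form; see [13]. Let $\mathcal L$ be a subspace of the symmetric $n\times n$ matrices that contains $I$. The problem is

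$$X\in\mathcal L,\qquad \operatorname{tr}X=1,\qquad X\succeq0,\qquad c(X)=\min, \tag{5.1}$$

where $c$ is linear, $c(I)>0$, and the minimum is zero. We start at $I/n$. A step chooses the symmetric $U$ that minimizes $c(X^{1/2}UX^{1/2})$ subject to

$$X^{1/2}UX^{1/2}\in\mathcal L,\qquad\operatorname{tr}U=0,\qquad\operatorname{tr}U^2=\beta^2.$$

The next iterate is $X^{1/2}(I+U)X^{1/2}$, scaled to unit trace.

Theorem 2 holds for (5.1), with $h(X)=\operatorname{tr}(X^{-1}X^*)$ and with $\ln\det X$ in place of $\sum\ln x_j$. Indeed, § 3 applies with the trace inner product. Take for $u_j$ the eigenvalues of $U$. Take for $\pi_j$ the diagonal entries of $X^{-1/2}X^*X^{-1/2}/h(X)$ in an orthonormal basis of eigenvectors of $U$. Then the proof in § 4 is unchanged, and $h(X)\ge1$ follows from $X\preceq I$.

For this class of problems, the second row of the table is exact.

**THEOREM 3.** *Fix $0<\lambda\le2$ and $\epsilon>0$. Let $n\to\infty$ with $\alpha\sqrt n\to\lambda$, $q\to\infty$ and $q/n\to0$. For all large $n$ there is a problem (5.1) on which the algorithm needs at least*

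$$(1-\epsilon)\,\frac{nq\ln2}{2\lambda-\lambda^2/2}$$

*iterations to reduce the cost by the factor $2^{-q}$.*

This matches (4.4) when $q/\log n\to\infty$. The proof is in the Appendix. We do not claim that the constant $2\lambda-\lambda^2/2$ is exact for linear programs.

## 6. An $O(n^2)$ iteration

From now on we take $\beta=\beta_n$ and $n\ge14$, so that $\beta\le\frac12$. We omit the normalization $e^Tx=1$ until the end of the computation. Arithmetic is exact, and a square root counts as one operation.

Following Karmarkar, we keep an approximation $\tilde x$ to $x$ and correct it one coordinate at a time. Our metric requires a more accurate direction than $\tilde x$ alone provides, so we use $\tilde x$ as a preconditioner. That device is due to Nesterov and Nemirovskii; see the account in [10]. A fixed number of corrections per step will suffice, because $p$ changes slowly.

**LEMMA 1.** *Let $x>0$, $Ax=0$, $ADv=0$ and $|v|\le\frac12$. If $p'$ belongs to the point $x'=D(e+v)$, then*

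$$|p'-p|\le6|v|\,|p|,\qquad |p|\le3|p'|.$$

*Proof.* Let $V=\operatorname{diag}(v)$, and use primes for quantities at $x'$. Multiply (3.2) by $I+V$ and apply $Q'$, which annihilates $e$ and the range of $D'A^T$. We get

$$p'=Q'[(I+V)p+\mu v]. \tag{6.1}$$

Let $z=(I+V)^{-1}p$. Then $|z-p|\le2|v||p|$ and $|(I+V)p-z|\le3|v||p|$. By (3.4) and (6.1),

$$|p'-Q'z|\le4|v||p|.$$

Since $AD'z=0$, the vector $Q'z$ is obtained from $z$ by subtracting its mean. Since $p$ has mean zero, $|Q'z-p|\le|z-p|$. This proves the first inequality.

Now exchange $x$ and $x'$ in (6.1). This replaces $I+V$ by its inverse, and it replaces $v$ by a vector of length at most 1. Hence $|p|\le2|p'|+\mu'\le3|p'|$. ∎

**LEMMA 2.** *Let $x$ and $x'$ be positive solutions of $Ax=0$. If $x'\le(1+\epsilon)x$ and $x\le(1+\epsilon)x'$, then $g_1(x')\le g_1(x)+2\epsilon$.*

*Proof.* The vector $(1+\epsilon)x-x'$ lies in the cone, so $c^Tx'\le(1+\epsilon)c^Tx$. Also $h(x')\le(1+\epsilon)h(x)$. ∎

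*The correction.* Set $\tilde D=\operatorname{diag}(\tilde x)$ and $H=(A\tilde D^2A^T)^{-1}$. For a vector $\tilde p$ with $AD\tilde p=0$, a *sweep* is the assignment

$$\tilde p:=\tilde p+S(Dc-\mu e-\tilde p),\qquad S=D^{-1}(\tilde D^2-\tilde D^2A^THA\tilde D^2)D^{-1}. \tag{6.2}$$

Given $H$, it takes $O(mn)$ operations; we do not form $S$.

Write $S=R\tilde PR$, where $R=D^{-1}\tilde D$ and $\tilde P$ is the orthogonal projection on the null space of $A\tilde D$. Thus $S$ is symmetric, and its range is the null space of $AD$. Its nonzero eigenvalues are those of $\tilde PR^2\tilde P$, so they lie between the least and the greatest of the numbers $(\tilde x_j/x_j)^2$. By (3.2), $S(Dc-\mu e)=Sp$, and so a sweep multiplies the error $\tilde p-p$ by $I-S$. We conclude:

*If $\frac12\le(\tilde x_j/x_j)^2\le\frac32$ for all $j$, a sweep preserves $AD\tilde p=0$ and at least halves $|\tilde p-p|$.*

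*The iteration.* Start with $x=\tilde x=x^0$, compute $H$, and set $\tilde p=p$. Then repeat the following steps.

(i) Put $\tilde u=-\beta\tilde p/|\tilde p|$. For each $j$, assign $x_j:=x_j(1+\tilde u_j)$ and $\tilde p_j:=\tilde p_j/(1+\tilde u_j)$.

(ii) For each $j$ with $\tilde x_j/x_j$ outside $[6/7,\,7/6]$, assign $\tilde x_j:=x_j$ and update $H$ by the Sherman–Morrison formula.

(iii) Perform eleven sweeps.

**THEOREM 4.** *Each $\tilde u$ is within $\beta^2/32$ of the exact step (3.3) from the current point. After $k$ iterations, the normalized point has cost at most $ne^{-3k/(2n)}c^Tx^0$. These iterations use fewer than $26k$ rank-one updates, and $O(m^2n+kmn)$ operations in all.*

*Proof.* We claim that each iteration begins with

$$AD\tilde p=0,\qquad|\tilde p-p|\le\beta|p|/64. \tag{6.3}$$

Assume this for one iteration. Step (i) preserves $Ax=0$, $x>0$ and $AD\tilde p=0$. Let $V=\operatorname{diag}(\tilde u)$. By Lemma 1, the error after (i) is at most

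$$|(I+V)^{-1}(\tilde p-p)|+|(I+V)^{-1}p-p|+|p-p'|\le\big(\tfrac1{32}+2+6\big)\beta|p|\le27\beta|p'|.$$

Since $27/2^{11}<1/64$, the sweeps restore (6.3).

For nonzero vectors we have

$$\Big|\frac{\tilde p}{|\tilde p|}-\frac p{|p|}\Big|\le\frac{2|\tilde p-p|}{|p|}. \tag{6.4}$$

So (6.3) gives $|\tilde u-u|\le\beta^2/32$. All the numbers $1+u_j$ and $1+\tilde u_j$ are at least $\frac12$. Hence Lemma 2 applies to $D(e+u)$ and $D(e+\tilde u)$ with $\epsilon=\beta^2/16$. The loss in $g_1$ is at most $\beta^2/8<1/(2n)$. By the Corollary, each iteration still lowers $g_1$ by $3/(2n)$, and (4.6) gives the bound on the cost.

In one iteration the numbers $\ln x_j$ move by a total of

$$\sum_j|\ln(1+\tilde u_j)|\le2\sqrt n\,\beta<4. \tag{6.5}$$

Before each update of $\tilde x_j$, the number $\ln x_j$ has moved by more than $\ln(7/6)$ since $\tilde x_j$ was last set. So there are fewer than $4k/\ln(7/6)<26k$ updates, each costing $O(m^2)$. The initial matrix $H$ costs $O(m^2n)$, and the sweeps cost $O(kmn)$. ∎

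For a constant $\alpha$, the sum in (6.5) is bounded only by a multiple of $\sqrt n$. That is the source of the extra factor $\sqrt n$ in Karmarkar's operation count.

## 7. The complexity of the short-step algorithm

**THEOREM 5.** *For the problem (3.1) and $q\ge1$, a feasible point with $c^Tx\le2^{-q}c^Tx^0$ can be computed deterministically by short Karmarkar steps in*

(a) *$O(mn^2(q+\log n))$ operations with ordinary matrix arithmetic;*

(b) *$O(n^{2.55}q)$ operations with fast matrix multiplication.*

*Proof.* For bounded $n$ we may use (3.3) directly. Otherwise, part (a) is Theorem 4 with $k=O(n(q+\log n))$.

For (b) we compute $K=\lfloor1/(60\beta)\rfloor$ consecutive steps at once, by Picard's method of successive approximations. The number $K$ has order $\sqrt n$, and we may suppose $K\ge1$.

Let $x$ be the point at the start of a block, and suppose $6/7\le\tilde x_j/x_j\le7/6$. Put $\|z\|=|D^{-1}z|$, and define the ball

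$$\mathcal B=\{z:Az=0,\ \|z-x\|\le1/50\}.$$

Let $u(z)$ be the vector (3.3) at $z$, and let $F(z)=\operatorname{diag}(z)u(z)$. An exact step takes $z$ to $z+F(z)$. On $\mathcal B$ we have $\|F\|\le1.02\beta$, so the first $K$ exact iterates from $x$ stay in $\mathcal B$. For $z,z'\in\mathcal B$, Lemma 1 and (6.4) give $|u(z')-u(z)|\le12\beta\|z'-z\|/0.98$. Therefore

$$\|F(z')-F(z)\|\le\beta\|z'-z\|+1.02\,|u(z')-u(z)|\le14\beta\|z'-z\|. \tag{7.1}$$

At every $z\in\mathcal B$, the numbers $(\tilde x_j/z_j)^2$ lie in $[\frac12,\frac32]$. So $O(\log n)$ sweeps, starting from $\tilde p=0$, produce a direction $\tilde u(z)$ of length $\beta$ within $n^{-3}$ of $u(z)$. Put $\tilde F(z)=\operatorname{diag}(z)\tilde u(z)$, and note that $A\tilde F(z)=0$.

Start with $z^0=\dots=z^K=x$, and repeat the simultaneous assignment

$$z^i:=x+\sum_{l<i}\tilde F(z^l)\qquad(i=1,\dots,K). \tag{7.2}$$

The points remain in $\mathcal B$, because $1.02K\beta<1/50$. Let $E$ be the greatest distance from a point $z^i$ to the $i$th exact iterate. By (7.1), one pass replaces $E$ by at most

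$$14K\beta E+1.02Kn^{-3}\le E/4+n^{-2}.$$

After $O(\log n)$ passes, $E\le2n^{-2}$. By Lemma 2 and the Corollary, moving from $x$ to $z^K$ lowers $g_1$ by at least $2K/n-6/n^2\ge K/n$. Hence $O(\sqrt n(q+\log n))$ blocks suffice.

All the points of a block use the same matrix $H$. One sweep for all of them consists of $O(nK)$ operations and three products of a matrix of size at most $n\times n$ with a matrix having $K$ columns. By Le Gall [9], the product of an $n\times n$ matrix and an $n\times\lceil\sqrt n\rceil$ matrix takes $O(n^{2.047})$ operations. The same bound holds when the three dimensions are permuted. So the sweeps of one block cost $O(n^{2.047}\log^2n)$.

At the end of each block we reset $\tilde x$ by rule (ii). In a block the numbers $\ln x_j$ change by a total of at most $\sqrt n/25$, so there are $O(\sqrt n)$ resets per block on the average. In the manner of Vaidya [17], we apply them in groups, here of size at most $\sqrt n$, by Woodbury's formula. Each group costs $O(n^{2.047})$, and there are $O(1)$ groups per block on the average. The initial $H$ costs $O(n^{2.547})$, since inversion of a positive definite matrix reduces to multiplication. The total is

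$$O\big(n^{2.547}(q+\log n)\log^2n\big), \tag{7.3}$$

which proves (b). ∎

*Exact solutions.* Suppose the coefficients $a_{ij},c_j$ in (3.1) are integers of absolute value less than $2^s$. Franklin [5, §§ 6–7] shows that if

$$q\ge(m+1)s+\tfrac12(m+1)\log_2(m+1),$$

then a feasible point with $c^Tx\le2^{-q}c^Tx^0$ can be converted to an exact optimal solution in $O(n^3)$ operations. For fixed $s$ we may take $q=O(n\log n)$. Theorem 5(a) and (7.3) now give the complexities

$$O(n^4\log n)\qquad\text{and}\qquad O(n^{3.55}),$$

where the bound in [5] is $O(n^{4.5}\log n)$.

*Comparison.* With randomization and fast multiplication, the inverse maintenance of Lee and Sidford [10] brings the average cost of an iteration down to $n^2$, apart from logarithms. For $nq$ iterations that is still $n^3q$. Part (a) reaches this order with neither device, and part (b) goes below it.

## Appendix

Here we prove Theorems 1 and 3.

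*Proof of Theorem 1.* Let $b=\max(0,-\min_ju_j)$ and $a=(\beta^2-b^2)^{1/2}$. Then $-b\le u_j\le a$ for all $j$. Put $\Gamma=(1+a)(1-b)$. As in the usual proof of Kantorovich's inequality, $(a-u_j)(u_j+b)\ge0$ gives

$$\frac1{1+u_j}\le\frac{1+a-b-u_j}{\Gamma},\qquad\text{and so}\qquad1-\sum_j\frac{\pi_j}{1+u_j}\ge\frac{t-ab}\Gamma.$$

Define

$$\Gamma_0=1-\beta^2/2,\qquad Y=(\Gamma_0/\Gamma)^{1/2},\qquad\eta=|a-b|/\beta\in[0,1].$$

Then $2ab=\beta^2(1-\eta^2)$. The left-hand side of (2.1) is at least

$$\frac{\beta^2}t+\frac{4\sigma^2Y^2}{\beta^2}(t-ab)\ \ge\ 4\sigma Y-2\sigma^2Y^2(1-\eta^2). \tag{A.1}$$

We assert that

$$\Gamma_0(1-\eta)^2\le\Gamma\le\Gamma_0(1+\eta)^2. \tag{A.2}$$

We have $\Gamma=\Gamma_0\pm\beta\eta+\beta^2\eta^2/2$. The upper bound follows from $\beta\le2\Gamma_0$ and $\beta^2/2\le\Gamma_0$. For the lower bound it suffices that

$$\beta-\beta^2\eta/2\le\Gamma_0(2-\eta).$$

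Both sides are linear in $\eta$, and the inequality holds at $\eta=0$ and at $\eta=1$ because $\beta<1$.

Now (A.2) says $|1-Y|\le\eta Y$, or $Y^2(1-\eta^2)\le2Y-1$. So (A.1) is at least $2\sigma^2+4\sigma(1-\sigma)Y$. Finally, $Y^2\ge(1-\beta^2)/(1+\beta)=1-\beta$, whence $Y\ge1-\beta$. ∎

*Proof of Theorem 3.* Fix $0<\eta<1$, and put

$$\sigma=\lambda/2,\qquad\nu=2-\sigma,\qquad\tau=(1-\eta)\,q\ln2/\nu,\qquad Z=e^\tau.$$

*The example.* We first find positive numbers $b_j,\gamma_j$ for $j\le J=O(\tau)$ such that

$$\psi(z)=\sum_{j=1}^J\frac{b_j^2z^2}{z+\gamma_j}\qquad\text{satisfies}\qquad1\le z^\sigma\psi''(z)\le1+\eta\quad(1\le z\le Z). \tag{A.3}$$

A term with $\gamma=e^{i\Delta}$ and $b^2=C\gamma^{1-\sigma}$, where $i$ is an integer, contributes $2C\chi(i\Delta-\ln z)$ to $z^\sigma\psi''(z)$. Here $\chi(s)=e^{(3-\sigma)s}/(1+e^s)^3$. This function is unimodal and decays exponentially in both directions. So $\Delta\sum_i\chi(i\Delta-s)$ tends to $\int\chi$ as $\Delta\to0$, uniformly in $s$, and the terms with $|i\Delta-s|>s_0$ have a uniformly small sum when $s_0$ is large. Keeping the terms with $-s_0\le i\Delta\le\tau+s_0$, we obtain (A.3) with constants $\Delta,s_0,C$ that depend only on $\sigma$ and $\eta$.

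Let $N=n-J-2$, so that $N\sim n$. Consider the block diagonal matrices

$$X(y,z,w)=\begin{bmatrix}y&zb^T\\ zb&\operatorname{diag}(z+\gamma_jw)\end{bmatrix}\oplus zI_N\oplus[w],$$

with cost $w$. The cost is nonnegative when $X\succeq0$, and it vanishes at $X(1,0,0)$. We scale every iterate so that $w=1$. Then $X$ is positive definite exactly when $z>0$ and $d:=y-\psi(z)>0$, and

$$-\ln\det X=-\ln d+G(z),\qquad G(z)=-N\ln z-\sum_j\ln(z+\gamma_j).$$

Start at the matrix $X_0$ with $z=1$ and $d=1/N$. The step commutes with congruences, and the congruence $X\mapsto X_0^{-1/2}XX_0^{-1/2}$ puts the problem in the form (5.1). The cost of the normalized iterate, relative to the initial cost, is $n/\operatorname{tr}(X_0^{-1}X)$.

*One step.* Write $\langle V,V'\rangle=\operatorname{tr}(X^{-1}VX^{-1}V')$. The next iterate is $X+W$, where

$$W=\rho^{-1}X^{1/2}\big(U+(1-\rho)I\big)X^{1/2},\qquad\rho=1+U_{nn}.$$

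We have $1-\beta\le\rho<1$. By (3.5), there is a number $\xi>0$ with $\langle W,V\rangle=\xi\langle X,V\rangle$ for all $V$ in the subspace with $w=0$. Thus $W$ is $\xi$ times the Newton step for $-\ln\det X$, as in [4]. Let $\zeta$ and $\zeta_y$ be the changes in $z$ and $y$. The Newton equations are

$$\zeta_y-\psi'\zeta=\xi d,\qquad(\psi''/d+G'')\,\zeta=-\xi G'. \tag{A.4}$$

In particular, $\zeta>0$. Moreover,

$$\langle W,W\rangle=\xi^2+(\psi''/d+G'')\zeta^2,\qquad\langle X,W\rangle=\xi-G'\zeta.$$

The last expression is a sum of $n-1$ numbers whose squares add up to $\xi^2+G''\zeta^2$. Since $\langle W,W\rangle-\langle X,W\rangle^2/n=\beta^2/\rho^2$, Cauchy's inequality gives

$$\psi''\zeta^2/d\le\bar\beta^2,\qquad\bar\beta=\beta/(1-\beta). \tag{A.5}$$

Let $z^+=z+\zeta$, and suppose $z^+\le Z$. We have $-G'\ge N/z$ and $G''\le-G'/z$, so (A.4) gives $\xi d\le\zeta z\psi''/N+\zeta d/z$. Taylor's formula and (A.3) now yield

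$$d^+\le d\,\frac{z^+}z+\frac{(1+\eta)\,\zeta z^{1-\sigma}}N-\frac{\zeta^2}{2(z^+)^\sigma}.$$

Put $\omega=\zeta/z^+$ and $\delta=d/z^\nu$. By (A.3) and (A.5), $\delta\ge\omega^2/\bar\beta^2$. Divide the last display by $(z^+)^\nu$ and use $(1-\omega)^{1-\sigma}\le1-(1-\sigma)\omega$. The result is

$$\delta^+\le\delta-(1-\sigma)\frac{\omega^3}{\bar\beta^2}-\frac{\omega^2}2+\frac{(1+\eta)\,\omega}N. \tag{A.6}$$

*The cost stays large while $z\le Z$.* The numbers $\omega$ add up to at most $\tau$, because $\omega\le\ln(z^+/z)$. So (A.6) gives $\delta\le(1+2\tau)/N$. Also

$$\operatorname{tr}(X_0^{-1}X)=n+N\Big(d-\frac1N+\int_1^z(z-s)\psi''(s)\,ds\Big)-G'(1)(z-1).$$

The integral is at most $2\tau Z^\nu$, and $-G'(1)\le n$. Hence the trace is at most $n(2+2\tau)Z^\nu$. The relative cost is therefore at least $2^{-(1-\eta)q}/(2+2\tau)$, which exceeds $2^{-q}$ for large $n$.

*Many steps are needed to reach $Z$.* Suppose $z$ first reaches or passes $Z$ at step $k$. Shorten that step so that it ends at $Z$; this preserves (A.4), (A.5) and positive definiteness. Let $\Omega=\sum_{i=1}^k\omega_i$. Adding (A.6), and using $\delta>0$, we get

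$$\frac{1-\sigma}{\bar\beta^2}\sum\omega_i^3+\frac12\sum\omega_i^2\le\frac{1+(1+\eta)\Omega}N. \tag{A.7}$$

The right-hand side tends to zero, since $\tau=o(n)$. So $\sum\omega_i^2\to0$. As $-\sum\ln(1-\omega_i)=\tau$, it follows that $\Omega=\tau-o(1)$.

Write the mean $\Omega/k$ as $2\sigma r/n$. By convexity, $\sum\omega_i^2\ge\Omega^2/k$ and $\sum\omega_i^3\ge\Omega^3/k^2$. Multiply (A.7) by $n/\Omega$ and use $n\bar\beta^2\to4\sigma^2$:

$$(1-o(1))(1-\sigma)r^2+\sigma r\le1+\eta+o(1).$$

Thus $r\le1+\eta+o(1)$, and

$$k=\frac{n\Omega}{2\sigma r}\ge(1-o(1))\,\frac{1-\eta}{1+\eta}\cdot\frac{nq\ln2}{2\sigma(2-\sigma)}.$$

Since $2\sigma(2-\sigma)=2\lambda-\lambda^2/2$ and $\eta$ is arbitrary, the theorem follows. ∎
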